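\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Definition}{Definition}[section]
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\Rule}[1]{\xrightarrow{#1}}
\DeclareMathOperator{\fork}{fork}
\DeclareMathOperator{\brush}{brush}
\DeclareMathOperator{\Reach}{Reach}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\src}{src}
\DeclareMathOperator{\tgt}{tgt}
\DeclareMathOperator{\MC}{MC}

\title{Verification of Process Rewrite Systems against full linear-time logic: a trichotomy on the shape of terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
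\maketitle

\begin{abstract}
We study model checking of the infinite runs of Process Rewrite Systems (PRSs) against the whole of action-based linear temporal logic (ALTL). The problem is decidable for pushdown processes and for Petri nets, but not for their combination. We determine exactly how far the two can be combined when the restriction is placed on the shape of terms. View a term as a forest, fix a class of forests closed under deletion of nodes, and consider the systems whose reachable terms all lie in this class. If the class allows two disjoint subtrees that are both arbitrarily large, model checking is $\Pi^1_1$-complete. If it does not, but allows arbitrarily many nodes of arbitrarily large degree on one branch, model checking is $\Pi^0_1$-complete. In every other case it is decidable. For a PRS in normal form, one can decide which of the three cases its reachable terms generate. The decidable case rests on a theorem about semilinear invariants of branching counter systems, which we prove in full.
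\end{abstract}

\section{Introduction}

A program with recursive procedures and dynamically created threads has infinitely many states, even if all its data are finite. Each of these features has a classical model: pushdown processes for recursion, and Petri nets for threads. For both models, every property of action-based linear temporal logic (ALTL) can be checked algorithmically \cite{BEM,Esp}. Mayr's Process Rewrite Systems (PRSs) contain both models and still have a decidable reachability problem \cite{Mayr}. However, ALTL is undecidable already for their subclass PA \cite{BH}.

Work on this gap has mostly weakened the logic. Bozzelli \cite{Boz04} proved that Boolean combinations of formulae $F\psi$ and $GF\psi$, with $\psi$ propositional, are decidable on the infinite runs of PRSs in normal form. She then removed the assumption of normal form \cite{Boz06}. Bozzelli, K\v{r}et\'{\i}nsk\'y, \v{R}eh\'ak and Strej\v{c}ek \cite{BKRS} extended decidability to the logic of strict eventually, strict always and their past versions, and showed that until alone is undecidable. A second line of work restricts the executions. For instance, it lets only the innermost call move \cite{HP}, or it freezes the parts of a term that have been idle for too long \cite{Hague}.

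In this paper we keep the whole logic and unrestricted interleaving, and ask which combinations of recursion and parallelism can then be afforded. A process term is a forest of pending calls and running threads. We answer the question for every class of forests that is closed under deletion of nodes (Theorem~\ref{th:main}). There are exactly two obstacles:
\begin{itemize}
\item two large subtrees side by side, which make the problem $\Pi^1_1$-complete;
\item many nodes of large degree on one branch, which in the absence of the first obstacle make it $\Pi^0_1$-complete.
\end{itemize}
Without them, ALTL is decidable on infinite runs. This covers a pushdown process running in parallel with a Petri net. It also covers a recursive procedure that starts a finite-state worker at every depth and waits for it before returning, with all the workers active at once. For a system in normal form, the absence of the obstacles is itself decidable (Theorem~\ref{th:test}). The lower bounds concern classes of systems, and not each of their members. We obtain no complexity bound in the decidable case. A classification in the same spirit, for storage mechanisms given by graph monoids, is due to Zetzsche \cite{Zet}.

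The difficult part is decidability. A formula can synchronize a pushdown process with a Petri net, which gives a pushdown vector addition system. Reachability for these was recently shown decidable by Guttenberg, Keskin and Meyer \cite{GKM}. Workers that must be joined in stack order lead further, to counter systems like the extended branching vector addition systems of Jacquemard, Segoufin and Dimino \cite{JSD}. Bizi\`ere, Leroux and Sutre \cite{BLS} have settled reachability for ordinary branching systems, and they leave the extended ones open. We therefore prove the statement that we need (Theorem~\ref{th:net}).

Section 2 recalls PRSs and ALTL. Section 3 introduces shapes and states the classification. Sections 4 and 5 establish the upper and the lower bounds. The appendix contains the proof of Theorem~\ref{th:net}.

\section{Process Rewrite Systems}

\subsection{Terms and rewriting}

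We use the syntax of \cite{Boz04}.

\begin{Definition}[Process term]
Terms over a finite set of variables are given by
\[ t::=\varepsilon\mid X\mid t\parallel t\mid X.(t). \]
They are taken modulo associativity and commutativity of $\parallel$ and the laws $t\parallel\varepsilon=t$ and $X.(\varepsilon)=X$.
\end{Definition}

A term is thus a finite unordered forest labelled by variables. The term $X.(t)$ is the tree with root $X$ and with the forest $t$ below it. The \emph{size} of a term is its number of nodes.

\begin{Definition}[Process Rewrite System]
A PRS $\Re$ is a finite set of rules $t\Rule{a}t'$, where $t\neq\varepsilon$ and $t'$ are terms and $a$ is an action. Its transition relation is the least one that contains the rules and such that $t\Rule{a}t'$ implies $t\parallel s\Rule{a}t'\parallel s$ and $X.(t)\Rule{a}X.(t')$.

The PRS is in \emph{normal form} if each rule is a \emph{PAR rule} (one without sequential composition), a \emph{call} $X\Rule{a}Y.(Z)$, or a \emph{return} $X.(Y)\Rule{a}Z$.
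\end{Definition}

A transition replaces some complete sibling subtrees by others. In particular, a rule with left-hand side $X$ applies only to leaves. We write $\Reach(X)$ for the set of terms reachable from $X$.

\subsection{Known decidability results}

The formulae of ALTL are
\[ \varphi::=\mathit{true}\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle a\rangle\varphi\mid\varphi\,U\varphi, \]
with the derived operators $F$ and $G$. They are evaluated on the action sequence of a run. The formula $\langle a\rangle\varphi$ says that the first action is $a$ and that the rest of the sequence satisfies $\varphi$. We write $X\models_{\Re,\infty}\varphi$ if all infinite runs from $X$ satisfy $\varphi$. We shall use the following facts.

\begin{Proposition}\label{pr:known}\leavevmode
\begin{enumerate}
\item From an ALTL formula one can compute a B\"uchi automaton accepting the infinite action sequences that satisfy it \cite{VW}.
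\item It is decidable whether a given term of a PRS is reachable from another \cite{Mayr}.
\item The downward closure of the reachability set of a Petri net is computable \cite{KM}.
\end{enumerate}
\end{Proposition}

A set $b+P\subseteq\N^d$ is \emph{linear} if $P$ is a finitely generated submonoid of $\N^d$. The elements of $P$ are its \emph{periods}. Finite unions of linear sets are \emph{semilinear}. They are, effectively, the sets definable in Presburger arithmetic \cite{GS}.

\section{Shapes of process terms}

\begin{Definition}[Shape]
The \emph{shape} of a term is its unlabelled forest. Deleting a node attaches its children to its parent, or makes them roots if it has no parent. A class of forests is \emph{hereditary} if it is closed under deletion of nodes.
\end{Definition}

\begin{Definition}[Indices]
The \emph{fork index} $\fork(t)$ is the largest $n$ such that $t$ has two disjoint complete subtrees, each of size at least $n$. The \emph{brush index} $\brush(t)$ is the largest $n$ such that some branch of $t$ contains $n$ nodes that each have at least $n$ children. An index is $0$ if no positive $n$ qualifies.
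\end{Definition}

Both indices are at most $1$ on the terms of Petri nets, of pushdown processes, and of their parallel compositions. As a further example take the rules
\[ X\Rule{a}Y.(Z),\qquad Z\Rule{b}X\parallel W,\qquad X\Rule{c}\varepsilon,\qquad Y\Rule{d}\varepsilon, \]
together with finite-state rules for the worker $W$. The recursion depth and the number of active workers are both unbounded. Yet the fork index is at most $1$ and the brush index is at most $2$.

\subsection{Model-checking of PRSs with restricted shapes}

For a hereditary class $\Cl$, let $\MC(\Cl)$ be the following problem.
\begin{quote}
\emph{Given a PRS $\Re$, a variable $X$ such that all terms of $\Reach(X)$ have their shape in $\Cl$, and an ALTL formula $\varphi$, decide whether $X\models_{\Re,\infty}\varphi$.}
\end{quote}
The condition on shapes is a promise. Upper bounds refer to the instances that satisfy it, and our reductions produce only such instances. The main result is the following.

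\begin{Theorem}\label{th:main}
Let $\Cl$ be a hereditary class of forests.
\begin{enumerate}
\item If both indices are bounded on $\Cl$, then $\MC(\Cl)$ is decidable.
\item If the fork index is bounded on $\Cl$ and the brush index is not, then $\MC(\Cl)$ is $\Pi^0_1$-complete.
\item If the fork index is unbounded on $\Cl$, then $\MC(\Cl)$ is $\Pi^1_1$-complete.
\end{enumerate}
The upper bounds hold for all $\omega$-regular properties of action sequences. The lower bounds hold for PRSs in normal form.
\end{Theorem}

\begin{proof}
By Proposition~\ref{pr:known}, a violation of the property is an infinite run whose action sequence is accepted by a given B\"uchi automaton. The existence of such a run is always a $\Sigma^1_1$ statement. It is semi-decidable when the fork index is bounded (Theorem~\ref{th:semi}), and decidable when both indices are bounded (Theorem~\ref{th:dec}). The lower bounds are Propositions~\ref{pr:fork} and~\ref{pr:brush}.
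\end{proof}

For systems in normal form the promise of case 1 can be tested, as we show in subsection~\ref{sec:test}.

\begin{Theorem}\label{th:test}
Given a PRS in normal form and a variable $X$, one can decide for each index whether it is bounded on $\Reach(X)$, and compute a bound if it is.
\end{Theorem}

So the systems in normal form with bounded indices form a recursive class, and one algorithm checks ALTL on the infinite runs of all of them.

\section{Decidability results on PRSs with bounded indices}

We first state a result on branching counter systems. From it we derive a result on pushdown automata that may rewrite any cell of their stack. We then simulate PRSs with bounded indices by such automata.

\subsection{Branching nets}

\begin{Definition}[Branching net]
A \emph{branching net} of dimension $d$ has finitely many \emph{sorts} and finitely many \emph{clauses}. A clause $r$ has a type $q_1\ldots q_m\to q$, where $m\le2$ and $q_1,\ldots,q_m,q$ are sorts, and a set $T_r\subseteq(\N^d)^{m+1}$ of \emph{moves}. A move $\tau=(a_1,\ldots,a_m,b)$ has \emph{guards} $a_i(\tau)=a_i$ and \emph{effect} $\eff(\tau)=b-\sum_i a_i$.

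A \emph{step} by $\tau$ has \emph{premises} $x_i\ge a_i$ of sorts $q_i$, and the \emph{conclusion} $\sum_i x_i+\eff(\tau)$ of sort $q$.
\end{Definition}

Clauses with $m=0,1,2$ are called \emph{leaf}, \emph{unary} and \emph{binary}. A family $I=(I_q)$ of subsets of $\N^d$ is \emph{closed} if it contains the conclusion of every step whose premises it contains. The least closed family is denoted by $R$. Its elements are the \emph{values} of \emph{derivations}, that is, the vectors at the roots of finite trees of steps.

\begin{Theorem}\label{th:net}
Given a branching net with semilinear sets of moves, two sorts $p,q$ and a semilinear set $S\subseteq\N^{2d}$, it is decidable whether $R_p\times R_q$ meets $S$.
\end{Theorem}

The proof is given in Appendix~\ref{app:net}.

\subsection{Open stack machines}

\begin{Definition}[Open stack machine]
An \emph{open stack machine} has finitely many states, stack symbols and instructions. Some instructions are \emph{accepting}. An instruction leads from one state to another and does one of three things: it pushes a given symbol, pops a given symbol, or rewrites a given symbol $A$ to a given symbol $B$ in one cell, chosen freely anywhere in the stack.

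An \emph{accepting run} starts in the initial state with the empty stack and executes accepting instructions infinitely often.
\end{Definition}

\begin{Proposition}\label{pr:stack}
It is decidable whether an open stack machine has an accepting run.
\end{Proposition}

\begin{proof}
A \emph{segment} is a finite run from a stack $w$ to a stack $w'$ that pops none of the cells of $w$. Its \emph{summary} is the multiset of pairs $(w_i,w'_i)$ for $1\le i\le|w'|$, where $w_i=\bot$ if $i>|w|$. Its \emph{sort} is $(p,q,\alpha,o)$. Here $p$ and $q$ are its first and last states, the bit $\alpha$ tells whether it executes an accepting instruction, and the bit $o$ tells whether $|w'|>|w|$.

The cells of $w$ are accessed only by rewriting. Hence a segment remains valid if we permute these cells or add idle ones to them.

Consider the net with one coordinate for each pair and the following clauses. (Merging partial behaviours in this way follows the idea of the counter automata of \cite{JSD}.)
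\begin{itemize}
\item A leaf clause of sort $(p,p,0,0)$ gives any sum of pairs $(A,A)$ with $A\ne\bot$.
\item For an instruction from $p$ to $q$ that rewrites $A$ to $B$, a leaf clause of sort $(p,q,\alpha,0)$ gives $(A,B)$. For one that pushes $A$, a leaf clause of sort $(p,q,\alpha,1)$ gives $(\bot,A)$. The bit $\alpha$ is that of the instruction.
\item A binary clause leads from $(p,p',\alpha,o)$ and $(p',q,\alpha',o')$ to $(p,q,\alpha\vee\alpha',o\vee o')$. Its moves are all finite sums of triples $((A,B),(B,C),(A,C))$.
\item For a push of $A$ from $p$ to $p'$ and a pop of $B$ from $q'$ to $q$, a unary clause leads from $(p',q',\alpha,0)$ to $(p,q,\alpha',0)$ and removes one pair $(A,B)$. The bit $\alpha'$ is set if $\alpha$ is set or one of the two instructions is accepting.
\end{itemize}
We claim that $R$ consists exactly of the summaries of segments, sort by sort.

Every segment is a concatenation of rewritings, unmatched pushes, and blocks that run from a push to its matching pop. So induction derives its summary. At each concatenation we match all the cells present at the junction, and the first clause supplies idle cells.

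Conversely, each clause produces a summary from summaries. For the binary clause, add to the first segment an idle cell for each unmatched initial cell of the second. Add to the second segment an idle cell for each unmatched final cell of the first. After a permutation the two segments compose, and the summary of the composite is the conclusion. For the unary clause, put the cell of the removed pair on top, and enclose the segment between the push and the pop. This proves the claim.

Let $\src(x)$ and $\tgt(x)$ be the multisets of first and second components of a summary $x$, with $\bot$ omitted. An accepting run exists if and only if there are a state $p$ and summaries $x,y$ such that
\begin{enumerate}
\item $x$ belongs to a segment from the initial state to $p$, and $\src(x)=0$;
\item $y$ belongs to a segment from $p$ to $p$ with $\alpha=1$;
\item $\src(y)\le\tgt(x)$ and $\src(y)\le\tgt(y)$.
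\end{enumerate}
Indeed, under these conditions the second segment can be repeated forever after the first. Conversely, every infinite run has infinitely many moments after which no cell then present is popped. By Dickson's lemma, infinitely many of them have the same state and nondecreasing multisets of symbols. In an accepting run, two of these enclose an accepting instruction.

Conditions 1--3 are decidable by Theorem~\ref{th:net}.
\end{proof}

\subsection{Infinite runs with bounded fork index}

Fix a PRS $\Re$, a variable $X$ and a B\"uchi automaton $\mathcal B$. Let $k\ge1$ bound the fork index on $\Reach(X)$, and also the sizes of both sides of all rules.

A \emph{task} is a tree of size at most $2k$. A \emph{layout} is a sequence of \emph{levels} $m_0,(Y_1,m_1),\ldots,(Y_n,m_n)$, where the $Y_i$ are variables and the $m_i$ are finite multisets of tasks. It denotes the term
\[ m_0\parallel Y_1.(m_1\parallel Y_2.(\cdots Y_n.(m_n)\cdots)). \]
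The last level is the \emph{top}, and the others are \emph{buried}. There are three kinds of operations on layouts.
\begin{itemize}
\item A \emph{local operation} with label $a$ replaces, in any one level, a submultiset $m$ by $m'$. Here $m\Rule{a}m'$ must be a transition between terms of size at most $2k$. There are finitely many such transitions.
\item \emph{Unfolding} removes a task $Y.(m)$ from the top and adds a new top $(Y,m)$.
\item \emph{Folding} is the inverse of unfolding.
\end{itemize}
Runs of layouts start from the single level $X$.

\begin{Lemma}\label{lem:layout}
Every reachable layout denotes a term of $\Reach(X)$. The action sequences of infinite runs from $X$ are exactly the label sequences of the runs of layouts that have infinitely many local operations.
\end{Lemma}

\begin{proof}
Local operations are transitions of the denoted term, and the other operations preserve this term. It remains to simulate a given run of $\Re$.

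Call a node \emph{big} if its subtree has size greater than $k$. In a reachable term the big nodes form a path that starts at a root. We maintain the layout whose nodes $Y_1,\ldots,Y_n$ are exactly the big ones.

The subtrees replaced by a transition have total size at most $k$. So either they are tasks of one level, or they lie inside one task, which has size at most $k$ before the transition and at most $2k$ after it. In both cases the transition is a local operation.

If no new node becomes big, we restore the invariant by folding the levels whose nodes are no longer big. Otherwise one task has grown, and all the nodes that were big remain so. This task belongs to the top, because big nodes lie on one branch. We restore the invariant by unfolding along its big nodes.
\end{proof}

From now on $\mathcal B$ reads the labels of local operations. Such an operation is \emph{accepting} if it takes $\mathcal B$ to an accepting state.

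\begin{Theorem}\label{th:semi}
Given $\Re$, $X$, $\mathcal B$ and a bound on the fork index on $\Reach(X)$, it is semi-decidable whether $\mathcal B$ accepts some infinite run from $X$.
\end{Theorem}

\begin{proof}
Consider pairs $\kappa$ made of a state of $\mathcal B$ and a layout. Put $\kappa\le\kappa'$ if the states are equal, the top multiset of $\kappa$ is included in that of $\kappa'$, and the buried multisets of $\kappa$ are included in those of distinct buried levels of $\kappa'$. By the lemmas of Dickson and Higman this is a well-quasi-order.

A finite run from $\kappa$ that folds none of the levels of $\kappa$ can be copied from any $\kappa'\ge\kappa$, and the copy ends in a pair at least as large. Suppose that $\kappa$ is reachable and that such a run leads from $\kappa$, through an accepting operation, to some $\kappa'\ge\kappa$. Then it can be repeated forever.

Conversely, an accepted run has infinitely many moments after which no level then present is folded. Infinitely many of them form a nondecreasing sequence, and two of these enclose an accepting operation. So it suffices to search for a finite witness of this kind.
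\end{proof}

\subsection{Infinite runs with both indices bounded}

\begin{Theorem}\label{th:dec}
Given $\Re$, $X$, $\mathcal B$ and a bound on both indices on $\Reach(X)$, it is decidable whether $\mathcal B$ accepts some infinite run from $X$.
\end{Theorem}

\begin{proof}
Let $k$ bound the brush index as well. We simulate runs of layouts by an open stack machine, and then apply Lemma~\ref{lem:layout} and Proposition~\ref{pr:stack}. We give level $0$ a dummy variable $Y_0$.

\medskip\noindent\textbf{The machine.}
There are $k+2$ \emph{colours}. Each level is either \emph{packed} or \emph{spread}.
\begin{itemize}
\item A packed level has at most $k$ tasks. It is stored in one cell $(Y,m)$, its \emph{record}.
\item A spread level owns a colour $c$, and its record is $(Y,c)$. Each of its tasks $\theta$ occupies a cell $(c,\theta)$. There may also be \emph{blank} cells of colour $c$. All cells of colour $c$ lie above a marker $\#_c$.
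\end{itemize}
The top level is always spread. The control holds its record, the set of colours in use, and the state of $\mathcal B$. The records of the buried levels are on the stack, in their order. A blank of any colour in use may be pushed at any time.

To \emph{open} a level $(Y,m)$, the machine takes an unused colour $c$ and pushes $\#_c$ and the cells for $m$. To \emph{close} the top level, of colour $c$, it pops cells until it has popped $\#_c$, remembers the tasks found, and frees $c$. It blocks if it meets more than $2k$ tasks, or a cell that is neither a task nor a blank of colour $c$. The machine starts by opening $(Y_0,X)$ and simulates the operations as follows.
\begin{itemize}
\item A local operation on a packed level is one rewriting of its record. On a spread level, the machine rewrites the cells of $m$ to blanks, and then rewrites blanks of that colour to the cells of $m'$. The last of these instructions is accepting if the operation is. No other instruction is accepting.
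\item To unfold, the machine blanks a task $Y.(m)$ of the top colour. It then pushes the record of the top level, either as it is or, after closing the level, in packed form. Finally it opens $(Y,m)$.
\item To fold, it closes the top level, obtaining $(Y,m)$, and checks that $Y.(m)$ is a task. It pops a record and opens that level if it was packed. It then writes $Y.(m)$ into a blank of the new top colour.
\end{itemize}
Every cell of colour $c$ is pushed after $\#_c$, so closing finds all the tasks of a level. Hence every accepting run of the machine simulates a run of layouts accepted by $\mathcal B$.

For the converse, fix an accepted run of layouts. A \emph{burial} of a level is a maximal interval of time during which it is buried. We pack a level for a burial exactly when it has at most $k$ tasks throughout that burial. It remains to check that there are enough colours and blanks.

\medskip\noindent\textbf{Colours.}
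Suppose that at time $s$ there are $k+1$ buried spread levels other than level $0$. Each such level $i$ has more than $k$ tasks at some time $s_i$ of its current burial. During a burial, the local operations on the level are independent of all other operations.

Take the run up to time $s$. If $s_i<s$, omit the operations on level $i$ after $s_i$. If $s_i>s$, append the operations on level $i$ between $s$ and $s_i$. We obtain a reachable layout in which all these levels have more than $k$ tasks at once. It denotes a term of $\Reach(X)$ with brush index at least $k+1$, a contradiction. So, counting level $0$ and the top, $k+2$ colours suffice.

\medskip\noindent\textbf{Blanks.}
When a level is opened and will later be closed, we push at once all the blanks that it needs until then. They are popped when it is closed.

For the levels that are never closed, consider the sequence of pushes and pops fixed so far. It has infinitely many moments after which no cell then present is popped. The moment just after the marker of such a level is pushed is one of them. At each of these moments, and for each colour then in use, we push enough blanks to last until the next such moment. These cells obstruct no later pop.
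\end{proof}

\subsection{Computing the indices}\label{sec:test}

\begin{proof}[Proof of Theorem~\ref{th:test}]
Write a call rule $r$ as $X_r\to Y_r.(Z_r)$. Form a Petri net whose places are the variables and the call rules. Its transitions are the PAR rules, a transition $X_r\to r$ for each call, and a transition $Y\to Y'$ for all variables with $Y'\in\Reach(Y)$. The net is computable by Proposition~\ref{pr:known}.

Steps below a root commute with steps outside its tree. Hence, as in \cite{Boz04}, calls that return can be made atomic. It follows that $\Reach(Z)$ consists of the terms obtained from a marking reachable from $Z$ by replacing each token $r$ with some $Y_r.(t)$, where $t\in\Reach(Z_r)$.

Draw an arc from $Z$ to $Z_r$ if some marking reachable from $Z$ contains $r$. Call the arc \emph{wide} if infinitely many such markings do. By Proposition~\ref{pr:known} we can compute the arcs, the wide arcs, and a bound on the markings that belong to the other arcs. The set $\Reach(Z)$ is infinite exactly when a path from $Z$ meets a cycle, or meets a variable from which infinitely many markings are reachable. In that case call $Z$ \emph{large}. Otherwise $\Reach(Z)$ can be listed.

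Suppose that a path from $X$ leads to a variable from which a marking with two tokens $r,r'$ is reachable, where $Z_r$ and $Z_{r'}$ are large. Then the fork index is unbounded. Otherwise, of any two sibling subtrees in a reachable term, one is a leaf or has the form $Y_r.(t)$ with $t\in\Reach(Z_r)$ and $Z_r$ not large. Disjoint subtrees lie within distinct sibling subtrees, so this gives a bound.

If a wide arc lies on a cycle reachable from $X$, the brush index is unbounded. Otherwise every branch follows a path that uses each wide arc at most once. Apart from the last inner node of the branch and one node for each wide arc, its nodes have a number of children within the computed bound. This bounds the brush index.
\end{proof}

\section{Undecidability results}

We reduce from problems about machines with two counters, both initially zero. Each transition $e$ of such a machine increments a counter, decrements it, or tests it for zero. We use the transitions as actions. An ALTL formula can say that they follow a path of the control graph, since this is a condition on consecutive actions.

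\begin{Proposition}\label{pr:fork}
If the fork index is unbounded on a hereditary class $\Cl$, then $\MC(\Cl)$ is $\Pi^1_1$-hard for PRSs in normal form.
\end{Proposition}

\begin{proof}
A large tree has a long branch or a node with many children. So deleting nodes turns it into a large \emph{chain} (a single branch) or a large \emph{star} (a root with leaves below it). Hence we can choose a kind, chain or star, for each $j\in\{1,2\}$ so that $\Cl$ contains every forest of two trees of these kinds.

We simulate one counter in each tree, as in the classical argument for PA \cite{BH}. Start with $X\Rule{\mathit{init}}B_1\parallel B_2$. For a transition $e$ on counter $j$ take the following rules.
\begin{itemize}
\item Increment: $B_j\Rule{e}B_j.(C_j)$, together with $C_j\Rule{e}C_j.(C_j)$ for a chain, or $C_j\Rule{e}C_j\parallel C_j$ for a star.
\item Decrement: $C_j\Rule{e}\varepsilon$.
\item Zero test: $B_j\Rule{e}B_j$.
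\end{itemize}
All reachable shapes lie in $\Cl$. The value of counter $j$ is the number of nodes $C_j$, and $B_j$ is a leaf exactly when this value is zero.

Let $\psi$ say that the actions after $\mathit{init}$ follow the control graph from the initial state and return to that state infinitely often. Then $X\models_{\Re,\infty}\neg\psi$ fails exactly when the machine has such a recurring computation. For nondeterministic machines, the existence of a recurring computation is $\Sigma^1_1$-hard \cite{AH}.
\end{proof}

\begin{Proposition}\label{pr:brush}
If the brush index is unbounded on a hereditary class $\Cl$, then $\MC(\Cl)$ is $\Pi^0_1$-hard for PRSs in normal form.
\end{Proposition}

\begin{proof}
In a forest of brush index greater than $n$, we can keep $n$ nodes of a branch together with $n$ children of each that lie off the branch. Hence $\Cl$ contains every forest whose inner nodes lie on one branch.

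We reduce from the problem of halting with both counters zero. A zero test abandons the place where the counter is stored, and the abandoned places are checked at the end. A similar device is used for Petri nets with fresh names \cite{RF}. The initial rules are $X\Rule{\mathit{init}}E.(Z)$ and $Z\Rule{\mathit{init}}D\parallel H_1\parallel H_2$. For a transition $e$ on counter $j$ take the following rules.
\begin{itemize}
\item Increment: $H_j\Rule{e}H_j\parallel C_j$.
\item Decrement: $H_j\parallel C_j\Rule{e}H_j$.
\item Zero test: $H_j\Rule{e}\varepsilon$, \ $D\Rule{e'}Y.(Z_e)$, \ $Z_e\Rule{e''}D\parallel H_j$.
\end{itemize}
Finally, each of $H_1,H_2,D,Y$ rewrites to $\varepsilon$ with action $h$, and $E\Rule{\mathit{end}}E$.

After the first step only $D$ makes calls. At most one of $Z$, $D$ and the $Z_e$ is present, and it lies below all inner nodes. So all reachable shapes belong to $\Cl$.

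Let $\psi$ describe the sequences $\mathit{init}\,\mathit{init}\,w\,h^+\mathit{end}^\omega$, where $w$ follows the control graph from the initial state to the halting state, with each zero test written as $e\,e'e''$. Between the transitions of $w$ there is exactly one $H_j$, and its siblings $C_j$ represent counter $j$. Once this $H_j$ is erased, these siblings can never be removed. So $E$ can become a leaf exactly when all the tests were correct and both counters end at zero. Thus $X\models_{\Re,\infty}\neg\psi$ if and only if the machine does not halt with both counters zero.
\end{proof}

\newpage
\appendix
\noindent{\LARGE\textbf{APPENDIX}}

\bigskip
We prove Theorem~\ref{th:net} by showing that a negative answer is always witnessed by a closed semilinear family. This method, and the separation argument in Lemma~\ref{lem:tame}, are due to Leroux \cite{Ler}. Our notion of density is a variant of the approximations in \cite{GCL}, and the pumping cycles go back to the classical reachability algorithm \cite{Kos}. From \cite{BLS0,BLS} we take the well-quasi-ordering of branching runs, the forward construction of invariants, and the view of side derivations as actions on a main branch. The balanced derivations in Step 3 of Lemma~\ref{lem:core} play the role of the wide trees of \cite{GKM}.

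\section{Tame sets and their properties}

Cones and subspaces are taken over $\Q$. A vector is \emph{positive} if all its coordinates are, and $<$ between vectors is strict in every coordinate. The phrase \emph{for almost all $n$} means: for all positive multiples $n$ of some positive integer.

Let $L=b+P$ be linear. Its \emph{coset} is $b+(P-P)$. Its \emph{directions}, also called the directions of $P$, are the vectors in the relative interior of $\cone(P)$. These are the combinations of the generators of $P$ in which all coefficients are positive rationals. The dimension of $L$ is that of the span of $P$. The dimension of a semilinear set is the largest dimension of a linear subset. The dimension of a finite union is the maximum of the dimensions.

\begin{Definition}
A set $X\subseteq\N^d$ is \emph{dense} in a linear set $L$ if, for each $x$ in the coset of $L$ and each direction $h$ of $L$, we have $x+nh\in X$ for almost all $n$.

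The set $X$ is \emph{tame} if, for every semilinear $S$, the set $X\cap S$ is covered by finitely many linear subsets of $S$ in each of which $X$ is dense.
\end{Definition}

Every linear set is dense in itself. The intersection of two sets that are dense in $L$ is dense in $L$, and so it meets $L$. If $L'\subseteq L$ are linear sets of the same dimension, then the coset and the directions of $L'$ are contained in those of $L$. In that case density in $L$ implies density in $L'$.

\begin{Lemma}\label{lem:tame}\leavevmode
\begin{enumerate}
\item Every set defined from tame sets and Presburger conditions by conjunction, disjunction and existential quantification is tame.
\item Let $X_1,\ldots,X_m,Y$ be tame, with $X_1\times\cdots\times X_m$ disjoint from $Y$. Then there are semilinear sets $S_i\supseteq X_i$ with $S_1\times\cdots\times S_m$ disjoint from $Y$.
\end{enumerate}
\end{Lemma}

\begin{proof}
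1. Semilinear sets are tame, and tameness is clearly preserved by finite unions and by intersection with a semilinear set. A projection maps the coset and the directions of a linear set onto those of its image, so projections also preserve tameness.

It remains to treat a product $X\times Y$. Let $\pi_1,\pi_2$ be the two projections. We cover $(X\times Y)\cap S$ by induction on $\dim\pi_1S+\dim\pi_2S$. Take covers $(L_i)$ of $X\cap\pi_1S$ and $(L'_j)$ of $Y\cap\pi_2S$ as in the definition. Split each $S\cap(L_i\times L'_j)$ into linear sets $S'$. If the sum of dimensions is smaller for $S'$, use the induction hypothesis. Otherwise $\pi_1S'$ has the dimension of $L_i$, and $\pi_2S'$ has that of $L'_j$. Then $X$ and $Y$ are dense in these projections, so $X\times Y$ is dense in $S'$.

2. First let $m=1$. We show, by induction on the dimension of a semilinear set $S$, that $X_1\cap S$ has a semilinear superset disjoint from $Y$. This is clear if $S$ is empty. Let $S',S''\subseteq S$ be the unions of covers of $X_1\cap S$ and of $Y\cap S$. The set $S'\cap S''$ is empty or has smaller dimension than $S$, since otherwise $X_1$ and $Y$ would be dense in a common linear set. We take the union of $S'\setminus S''$ with the set that the induction hypothesis gives for $S'\cap S''$.

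For general $m$, the set of those $x_1$ that extend to a tuple of $Y$ by elements of $X_2,\ldots,X_m$ is tame and disjoint from $X_1$. So we can replace $X_1$ by a semilinear superset. We continue in the same way with the other factors.
\end{proof}

\section{Proof of Theorem~\ref{th:net}}\label{app:net}

The induction needs a more general kind of net. The \emph{sort graph} has an arc from $q_i$ to $q$ for each clause of type $q_1\ldots q_m\to q$. In a \emph{net with domains}, each sort $q$ has a nonempty affine subspace $A_q\subseteq\Q^d$. We require that sorts in the same strongly connected component have domains that are translates of one another. The \emph{configurations} of sort $q$ are the vectors of $A_q\cap\N^d$. A step is allowed only if its premises and its conclusion are configurations. The \emph{rank} of the net is the largest dimension of a domain.

\begin{Theorem}\label{th:inv}
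In every net with domains whose sets of moves are tame:
\begin{description}
\item[(a)] each $R_q$ is tame;
\item[(b)] every semilinear family $\Phi\supseteq R$ contains a closed semilinear family of configurations.
\end{description}
\end{Theorem}

Theorem~\ref{th:net} follows by taking all domains equal to $\Q^d$. If $R_p\times R_q$ meets $S$, an enumeration of derivations shows it. If it does not, then (a), Lemma~\ref{lem:tame}(2) and (b) give a closed semilinear family $I$ with $I_p\times I_q$ disjoint from $S$. For semilinear moves, these properties of $I$ are Presburger sentences. So an enumeration of semilinear families finds $I$.

We prove Theorem~\ref{th:inv} by induction on the rank and, for equal rank, on the number of sorts. For rank $0$ there are finitely many configurations, and the theorem is clear. The rest of the appendix is the induction step.

\subsection{Reduction to connected nets}

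\textbf{Several components.}
Suppose that the sort graph is not strongly connected. Divide the sorts into nonempty \emph{lower} and \emph{upper} parts, with no arc from an upper to a lower sort. The lower sorts form a net, to which the induction hypothesis applies.

Form a net on the upper sorts by removing the lower premises from their clauses. In each move, replace $b$ by all the vectors $b+\sum_{i\text{ lower}}(x_i-a_i)$ with $a_i\le x_i\in R_{q_i}$. The new sets of moves are tame by Lemma~\ref{lem:tame}, and the upper part of $R$ is unchanged. The induction hypothesis gives (a), and a closed semilinear family $I\subseteq\Phi$ on the upper sorts.

Take an original clause with an upper conclusion. Consider the tuples of lower premises that, with some move and some upper premises in $I$, give a conclusion outside $I$. They form a tame set that is disjoint from the product of the corresponding sets $R_{q_i}$. Lemma~\ref{lem:tame}(2) gives semilinear supersets of these $R_{q_i}$ whose product still avoids it. Choose a closed semilinear family of the lower net inside $\Phi$ and inside all these supersets. Together with $I$ it proves (b).

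\medskip\noindent\textbf{One component.}
Now all domains are translates of one vector space $V\ne0$. We simplify the net in several ways. Whenever this destroys strong connectivity, the preceding case applies.

Whether a conclusion lies in its domain is a linear condition on the move alone. We delete the moves that violate it. A coordinate that vanishes on $V$ is constant on each domain, so its requirements also depend on the move alone. We delete the moves that violate them, and then drop the coordinate. So we may assume that no coordinate vanishes on $V$, and that a move applies to all configurations that satisfy its guards.

By tameness we can split the clauses so that each $T_r$ is contained and dense in a linear set $L_r$. Let $P_r$ be its monoid of periods. We may assume that $L_r$ satisfies the linear condition above, so that $\eff(P_r)\subseteq V$.

Let ${\downarrow}R_q$ be the downward closure of $R_q$ in $\N^d$. It is semilinear by Dickson's lemma. Premises can be enlarged, so for every move $\tau$,
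\begin{equation}\label{eq:down}
a_i(\tau)\le x_i\in{\downarrow}R_{q_i}\ \text{ for all }i\quad\Longrightarrow\quad\textstyle\sum_ix_i+\eff(\tau)\in{\downarrow}R_q .
\end{equation}
A clause that occurs in no derivation does not apply to premises in ${\downarrow}R$. We may therefore delete it, because a closed family of the smaller net becomes closed for the original net when it is intersected with ${\downarrow}R$.

An \emph{edge} from $p$ to $q$ consists of a clause with conclusion of sort $q$, a distinguished premise of sort $p$, and a move $\tau$. If the clause is binary, the edge also has a \emph{side}: a derivation of a value $y$ that is admissible as the other premise. The \emph{guard} of the edge is that of the distinguished premise. Its \emph{effect} is $y+\eff(\tau)$, where $y=0$ for a unary clause.

A \emph{path} is a sequence of consecutive edges, and a \emph{cycle} is a path from a sort to itself. The effect of a path is the sum of the effects of its edges. A fixed path can be fired from every sufficiently large vector, and firing it from an element of $R$ gives an element of $R$. Since every remaining clause occurs in a derivation, there is a path from each sort to each sort.

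Call a leaf clause \emph{isolated} if no value obtained from it by unary steps is admissible as a premise of a binary move. Such a clause occurs neither in a side nor below a binary step. Hence $R$ is the union of the least closed families of the following nets:
\begin{itemize}
\item for each isolated clause, the net made of this clause and the unary clauses;
\item the net without the isolated clauses, which has the same edges as the given net.
\end{itemize}
It suffices to treat these nets separately. This is clear for (a). For (b), choose the closed family of each net of the first kind inside the downward closure of its least closed family. Its elements are then not admissible for binary moves, so the union of all the families is closed.

A net without leaf clauses is trivial. So we may assume that there is a path from each sort to each sort, and that one of the following holds.
\begin{description}
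\item[(I)] There is exactly one leaf clause, and no binary clause.
\item[(II)] There is a binary clause, and no leaf clause is isolated.
\end{description}
Call the net \emph{full} if some $R_q$ contains a vector $\ge(n,\ldots,n)$ for every $n$. By following paths, every $R_q$ then has this property.

\subsection{Walls}

Let $U\subseteq\N^d$ be nonempty and upward closed. Let $H$ exceed all entries of its minimal elements. A \emph{$U$-cylinder} is a set $\{x\in\Q^d: x_j=v_j\text{ for }j\in J\}$ that is disjoint from $U$, where $J\ne\emptyset$ and $v_j\in\{0,\ldots,H-1\}$. We say that it \emph{fixes} $J$. There are finitely many $U$-cylinders. Write $\N^\Omega$ for the vectors of $\N^d$ supported on a set $\Omega$ of coordinates.

\begin{Lemma}\label{lem:cyl}
If $x\in\N^d$ and $x+\N^\Omega$ is disjoint from $U$, then $x$ lies in a $U$-cylinder that fixes no coordinate of $\Omega$.
\end{Lemma}

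\begin{proof}
Let $J=\{j\notin\Omega:x_j<H\}$. Suppose that an element of $U$ agrees with $x$ on $J$. A minimal element of $U$ below it is at most $x$ outside $\Omega$. Then $x+\N^\Omega$ meets $U$, a contradiction. Since $U$ is nonempty, this also shows that $J\neq\emptyset$.
\end{proof}

Suppose that for each sort $q$ we choose finitely many nonempty proper affine subspaces of $A_q$, called \emph{walls}. Write $\lin W$ for the vector space parallel to a wall $W$. We define two nets whose sorts are the walls, each wall being its own domain.

The net $\Net^\uparrow$ has a copy $W_1\ldots W_m\to W$ of each clause, with the same moves, for all walls of the appropriate sorts such that $\lin W_i\subseteq\lin W$ for all $i$. The net $\Net^\downarrow$ is defined in the same way with $\lin W_i\supseteq\lin W$. In both nets, walls in one strongly connected component are parallel, and the rank is less than $\dim V$. So Theorem~\ref{th:inv} holds for both. Their least closed families $R'$ satisfy $R'_W\subseteq R_q\cap W$.

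\medskip\noindent\textbf{Nets that are not full.}
In this case each $U_q=\N^d\setminus{\downarrow}R_q$ is nonempty. Take as walls the nonempty intersections of $A_q$ with $U_q$-cylinders. They are proper because no coordinate vanishes on $V$.

Consider a step with premises in walls $W_i$ and with conclusion $z$. Let $\Omega$ be the set of coordinates that at least one of the corresponding cylinders does not fix. By (\ref{eq:down}), the set $z+\N^\Omega$ is disjoint from $U_q$. By Lemma~\ref{lem:cyl}, $z$ lies in a wall $W$ with $\lin W_i\subseteq\lin W$ for all $i$.

Hence, for any closed family $I'$ of configurations of $\Net^\uparrow$, the unions $\bigcup_WI'_W$ over the walls of each sort form a closed family of the given net. In particular $R_q=\bigcup_WR'_W$. Both (a) and (b) follow.

\subsection{The large values of a full net}

A \emph{potential} assigns to each vector $x$ of sort $q$ the number $\ell(x)+w_q$. Here $\ell$ is an integer linear form that does not vanish on $V$, and the $w_q$ are integers. Consider an edge from $p$ to $q$ with guard $a$ and effect $\delta$. It \emph{respects} the potential if $\ell(\delta)+w_q-w_p\ge0$. It \emph{respects} a family $U$ if $a\le x\in U_p$ implies $x+\delta\in U_q$.

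\begin{Lemma}\label{lem:core}
For a full net there are
\begin{itemize}
\item cosets $\Gamma_q\subseteq A_q\cap\Z^d$ of a subgroup of $\Z^d$, whose nonnegative elements form a closed family;
\item a finite set $\Lambda$ of potentials that are nonnegative on $R$ and respected by all edges;
\item a family $U$ of nonempty upward closed subsets of $\N^d$, respected by all edges;
\end{itemize}
such that $R_q$ is dense in every linear set $L\subseteq\Gamma_q\cap U_q$ on which each potential of $\Lambda$ is nonnegative and unbounded.
\end{Lemma}

\begin{proof}
Let $C$ be the set of effects of cycles. Let $M\subseteq V$ be the monoid generated by $C$ and all the sets $\eff(P_r)$, and let $G=M-M$. Let $P_0$ be the monoid of periods of the leaf clause in case (I), and $\{0\}$ in case (II).

\medskip\noindent\textbf{Step 1: $M$ is finitely generated.}
Order the moves of a clause $r$ by $\tau\sqsubseteq\tau'$ if $\tau'-\tau\in P_r$. Moves of different clauses are incomparable. This is a well-quasi-order by Dickson's lemma. Derivations are ordered trees labelled by moves. By Kruskal's theorem \cite{Kru} they are well-quasi-ordered by embedding: $\sigma\unlhd\sigma'$ if $\sigma$ embeds in a child of $\sigma'$, or if their root moves satisfy $\tau\sqsubseteq\tau'$ and each child of $\sigma$ embeds in the corresponding child of $\sigma'$.

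If $\sigma\unlhd\sigma'$, the value of $\sigma'$ minus that of $\sigma$ is a sum of effects of periods, effects of cycles, and the effect of one path from the sort of $\sigma$ to that of $\sigma'$. Moreover, all the sides used are proper subtrees of $\sigma'$. This follows by induction on $\sigma'$. In the first case of the definition, the path is extended by one edge. In the second case, the paths obtained for the children are cycles.

Now order edges. Put $e\unlhd e'$ if they have the same clause and distinguished premise, and $\tau\sqsubseteq\tau'$. For binary edges require also that the sides embed and that $y-a(\tau)\le y'-a(\tau')$, where $a$ denotes the guard of the side. This is a well-quasi-order, so every edge lies above a member of some finite set $E$ of edges. If $e\unlhd e'$, their effects differ by
\begin{equation}\label{eq:diff}
(y'-y)+\eff(\pi),\qquad\text{where }\pi=\tau'-\tau\in P_r .
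\end{equation}
For binary edges we have $y'-y\ge a(\pi)$. Also, $y'-y$ is a sum of effects of periods and of cycles whose sides are smaller than the side of $e'$.

Given a cycle, replace each of its edges by one of $E$ below it, and split the result into simple cycles. Induction on the size of the largest side shows that $M$ is generated by the sets $\eff(P_r)$ and the effects of the simple cycles over $E$.

\medskip\noindent\textbf{Step 2: cosets and potentials.}
We first show that $C$ and $P_0$ generate the group $G$. By density, every period of $r$ is a difference of two moves of $r$. If $r$ is not a leaf clause, fullness gives two cycles that differ only in these two moves. So the effect of the period is a difference of two elements of $C$.

Now let $r$ be a leaf clause in case (II). Some cycle $\gamma_r$ has a side that consists of a move $\tau$ of $r$ followed by unary steps. We can replace $\tau$ there by any larger move of $r$. For a period $p$ and a direction $h$, the vectors $\tau+nh$ and $\tau+p+nh$ are such moves for almost all $n$. So $p$ is a difference of two elements of $C$. This also shows that the directions of $P_r$, and hence all its elements, lie in the closure of $\cone(C)$.

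Next we define cosets $\Gamma_q$ of $G$ such that $\sum_i\Gamma_{q_i}+\eff(\tau)\subseteq\Gamma_q$ for all moves $\tau$. In case (I), take the coset of a leaf move plus the effect of a path from the sort of that move to $q$. It does not depend on these choices, since two paths to $q$ can be closed to cycles by the same path.

In case (II), fix a binary move and a path from $q$ to the sort of its second premise. Every sufficiently large $y\in R_q$ can be sent along this path and used as a side. This gives a cycle whose effect is $y$ plus a constant. So all sufficiently large elements of $R_q$ lie in one coset $\Gamma_q$. Applying a unary or binary move to very large premises proves the inclusion for that move. For a leaf clause $r$, replace the side of $\gamma_r$ by a large value of the same sort. This shows that the value of that side lies in $\Gamma$. Going back along its unary steps, so does $\tau$, and therefore so does every move of $r$.

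Let $\ell$ be an integer form that is nonzero on $V$, and nonnegative on $C$ and on the periods of leaf clauses. It gives a potential, as follows. Let $-w_q$ be the least value of $\ell$ on the effects of paths from a fixed sort to $q$. This minimum exists, because a fixed path closes all of them to cycles. All edges respect the resulting potential. The potential is bounded below on leaf moves, and hence on $R$. After adding a constant, it is nonnegative on $R$.

If $M$ does not span $V$, choose such a form $\ell$ that vanishes on $M$. Take the potentials of $\ell$ and $-\ell$, and let $U_q=\N^d$. Then no set $L$ satisfies the hypothesis, and the lemma holds. So assume from now on that $M$ spans $V$. We call a vector \emph{interior} if it lies in the interior of $\cone(M)$ within $V$.

\medskip\noindent\textbf{Step 3: positive interior vectors.}
Call a positive vector $h\in V$ \emph{good} if, for each sort $q$ and each $c\in\Gamma_q$, we have $c+nh\in R_q$ for almost all $n$. It suffices to check one sort, since a fixed path can be appended when $n$ is large. Positive rational multiples of good vectors are good. We show that every positive interior vector is good.

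Two additions preserve the goodness of $h$.
\begin{description}
\item[(A)] Adding $t\delta$, where $\delta\in C$, $t>0$ and $h+t\delta$ is positive. To see this, fire the cycle $tn$ times. Each round starts on the segment from $c+nh$ to $c+n(h+t\delta)$, where all coordinates are large.
\item[(B)] Adding $\eff(\pi)$, where $\pi$ is a direction of $L_r$, the clause $r$ has $m\ge1$ premises, and $a_i(\pi)<h/m$ for all $i$. To see this, fix $\tau\in T_r$ and apply the move $\tau+n\pi$ to premises $c_i+nh/m$ with $c_i\in\Gamma_{q_i}$. Every element of $\Gamma_q$ has the form $\sum_ic_i+\eff(\tau)$.
\end{description}

We next find good vectors to start from. Fix a sort $q$, which in case (I) is the sort of the leaf clause. There is a cycle at $q$, with effect $\delta$, that has the following property. For each direction $\pi$ of $P_0$ and all small $\varepsilon>0$, the vector $\pi+\varepsilon\delta$ is positive, and
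\begin{equation}\label{eq:start}
c+n(\pi+\varepsilon\delta)\in R_q\quad\text{for almost all }n
\end{equation}
holds for each $c$ in some coset $B\subseteq\Gamma_q$ of $P_0-P_0$.

In case (II), a large side gives a cycle with positive effect, and we repeat it from one large $c\in R_q$. In case (I), let $B$ be the coset of the linear set of leaf moves, and let $J$ be the set of coordinates on which $P_0$ vanishes. All elements of $B$ agree on $J$. A derivation of a large element of $R_q$ is a leaf move followed by a cycle whose effect $\delta$ is positive on $J$. This cycle can be fired $\varepsilon n$ times from the leaf move $c+n\pi$. On $J$ this holds by monotonicity, and outside $J$ the values are of order $n$.

Choose cycles at $q$ whose effects $\delta_1,\ldots,\delta_s$ generate the same group as $C$. This is possible because each element of $C$ is a difference of effects of two cycles at $q$. Put $\delta'=\sum_i\delta_i$. By Step 2, each element of $\Gamma_q$ is $c+\sum_iz_i\delta_i$ with $c\in B$ and $z_i\in\Z$. From (\ref{eq:start}), fire the $i$-th cycle $\varepsilon'n+z_i$ times, for each $i$. This shows that $\pi+\varepsilon\delta+\varepsilon'\delta'$ is good for all sufficiently small $\varepsilon'>0$.

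Let $D$ be the cone generated by $C$ and the effects of the directions of unary and binary clauses. By Steps 1 and 2, the closure of the convex set $\cone(P_0)+D$ is $\cone(M)$. So this set contains all interior vectors.

Let $h$ be positive and interior, and fix a direction $\pi_0$ of $P_0$. For small $\eta>0$ we can write
\[ h-\eta(\pi_0+\delta+\delta')=\pi_1+v,\qquad \pi_1\in\cone(P_0),\quad v\in D. \]
Then $\pi=\pi_1+\eta\pi_0$ is a direction of $P_0$. For suitably small $\varepsilon,\varepsilon'\le\eta$, the vector $h_0=\pi+\varepsilon\delta+\varepsilon'\delta'$ is good, and $h-h_0\in D$.

Write $h-h_0=v_1+\cdots+v_l$, where each $v_j$ is a positive multiple of an element of $C$, or the effect of a direction of a unary or binary clause. Starting from $h_0$, add $v_1/N,\ldots,v_l/N$ in turn, and do this $N$ times. All intermediate vectors are within $O(1/N)$ of the segment from $h_0$ to $h$. On this segment all coordinates are bounded away from zero, while the guards in (B) are $O(1/N)$. So for large $N$ each addition is an instance of (A) or (B). Hence $h$ is good.

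\medskip\noindent\textbf{Step 4: the choice of $\Lambda$ and $U$.}
By Step 3, $\cone(M)$ contains a positive vector, and therefore a positive interior vector $u$. Let $K$ be the cone generated by
\begin{itemize}
\item the effects of the simple cycles over $E$;
\item the vectors $\eff(\pi)$, where $r$ is unary and $\pi\in\cone(P_r)$;
\item the vectors $y+\eff(\pi)$, where $r$ is binary, $\pi\in\cone(P_r)$, $y\in\cone(M)$, and $y\ge a_i(\pi)$ for some $i$.
\end{itemize}
The cone $K$ is a finite sum of linear images of rational polyhedral cones, so it is finitely generated. By (\ref{eq:diff}) it contains $C$.

Conversely, $K$ lies in the closure of $\cone(C)$. For a generator of the third kind, $y+\varepsilon u$ is positive and interior, and hence good. Choose a direction $\pi'$ close to $\pi$ with $a_i(\pi')<y+\varepsilon u$. For almost all $n$ there is then an edge whose effect is a constant plus $n(y+\varepsilon u+\eff(\pi'))$. A fixed path closes it to a cycle. Generators of the second kind are treated in the same way, without a side.

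Let $J$ be a nonempty set of coordinates. Call $J$ \emph{drainable} if some vector of $K$ is negative on all of $J$. Then some sum of elements of $C$ is negative on $J$. Repeating these cycles many times and joining them by fixed paths gives, at every sort, a cycle whose effect is negative on $J$.

If $J$ is not drainable, Farkas' lemma gives a nonzero integer form $\ell_J$ that is nonnegative on $K$, has nonnegative coefficients, and is supported on $J$. It does not vanish on $V$, because $\ell_J(u)>0$.

Let $\Lambda$ consist of the potentials of the forms $\ell_J$, and of integer forms that define the facets of $\cone(M)$ in $V$.

Let $U_q$ consist of the $x\in\N^d$ with the following property. For every drainable $J$ and every $n$, there is a path into $q$ which, when only the coordinates in $J$ are considered, can be fired from some vector $\ge(n,\ldots,n)$ and ends in $x$. The sets $U_q$ are upward closed, and all edges respect $U$. Each $U_q$ contains all sufficiently large vectors, as one sees by repeating a cycle that is negative on $J$.

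\medskip\noindent\textbf{Step 5: density.}
Let $L$ be as in the statement. Let $c$ lie in its coset, so that $c\in\Gamma_q$, and let $h$ be a direction of $L$. The form of each potential is nonnegative on the periods of $L$ and positive on one of them. So it is positive on $h$. In particular $h$ is interior.

Let $J$ be the set of zero coordinates of $h$. If $J$ is empty, then $h$ is good and we are done. Otherwise $J$ is drainable, since a form $\ell_J$ would vanish on $h$. All periods of $L$ vanish on $J$, so $c$ agrees on $J$ with an element of $U_q$.

Take a path as in the definition of $U_q$, with $n$ large, and prefix it with a fixed path from $q$. We obtain a cycle at $q$ whose effect $\delta$ is negative on $J$, and which can be fired on $J$ from $c-\delta$. For small $\varepsilon>0$, the vector $h-\varepsilon\delta$ is positive and interior. Hence $c+n(h-\varepsilon\delta)\in R_q$ for almost all $n$.

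From this value, fire the cycle $\varepsilon n$ times. On $J$, each round starts at or above $c-\delta$. Outside $J$, all values are of order $n$. So $c+nh\in R_q$ for almost all $n$.
\end{proof}

\subsection{End of the induction}

Let the net be full, and take $\Gamma,\Lambda,U$ from Lemma~\ref{lem:core}. Call a family $\Psi$ of configurations \emph{safe} if
\begin{itemize}
\item $R\subseteq\Psi\subseteq\Gamma$, and the potentials are nonnegative on $\Psi$;
\item edges still respect $\Lambda$ and $U$ when their side values are taken from $\Psi$ instead of $R$.
\end{itemize}
The family $R$ is safe.

Let $H$ exceed the entries of the minimal elements of all $U_q$. Note that safety does not depend on $H$. As walls of sort $q$, take the nonempty intersections of $A_q$ with the $U_q$-cylinders, and with the hyperplanes on which a potential has a given value in $\{0,\ldots,H-1\}$. Let $Z_q$ be the set of $x\in\Gamma_q\cap U_q$ at which all potentials are at least $H$. We use three facts.

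\begin{enumerate}
\item \emph{Every configuration in $\Gamma$ with nonnegative potentials lies in $Z$ or in a wall.} This follows from Lemma~\ref{lem:cyl} with $\Omega=\emptyset$.

\item \emph{If a step has its premises in a safe family and its conclusion $z$ in a wall $W$, then each premise $x$ lies in a wall $W'$ with $\lin W'\supseteq\lin W$.} View the step as an edge from $x$. If $W$ is given by a potential, the value of this potential at $x$ lies between $0$ and its value at $z$. If $W$ is given by a cylinder, let $\Omega$ be the set of coordinates that it does not fix. Then $z+\N^\Omega$ misses $U$. Since the edge respects $U$, so does $x+\N^\Omega$, and Lemma~\ref{lem:cyl} applies.

\item \emph{For a semilinear set $S$ and all sufficiently large $H$, the set $S\cap Z_q$ is covered by finitely many linear subsets of $S$ in which $R_q$ is dense.} Split into linear sets the part of $S\cap\Gamma_q\cap U_q$ where the potentials are nonnegative. Those on which some potential is bounded miss $Z_q$ when $H$ is large. Lemma~\ref{lem:core} applies to the others.
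\end{enumerate}

\noindent\textbf{Proof of (a).}
Given $S$, choose $H$ as in fact 3. Let $R'$ be the least closed family of $\Net^\downarrow$. Fact 2 for the safe family $R$, with induction on derivations, gives $R_q\cap W=R'_W$ for every wall $W$ of sort $q$. These sets are tame by the induction hypothesis. By fact 1, $R_q\cap S$ is contained in the union of $S\cap Z_q$ and the sets $R'_W\cap S$. Each of these has a cover of the required kind.

\medskip\noindent\textbf{Proof of (b).}
For each sort, consider the side values that make some edge violate $\Lambda$ or $U$. They form a tame set by Lemma~\ref{lem:tame}(1), and this set is disjoint from $R$. By (a) and Lemma~\ref{lem:tame}(2), there is therefore a safe semilinear family $\Psi\subseteq\Phi$.

Apply fact 3 to the complements of the sets $\Psi_q$. They do not meet $R$, so $Z\subseteq\Psi$ for large $H$. Fix such an $H$. By the induction hypothesis, $\Net^\downarrow$ has a closed semilinear family $I'$ with $I'_W\subseteq\Psi_q$ for each wall $W$ of sort $q$. Define the semilinear family
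\[ I_q=\{x\in\Psi_q : x\in I'_W\text{ for every wall $W$ of sort $q$ that contains }x\}. \]
Consider a step with premises in $I$ and conclusion $z$.

If $z$ lies in a wall $W$, then by fact 2 the step is a step of $\Net^\downarrow$ into $W$ with premises in $I'$. So $z\in I'_W\subseteq\Psi_q$. This holds for every wall that contains $z$, and hence $z\in I_q$.

Suppose instead that $z$ lies in no wall. It belongs to $\Gamma$. Its potentials are nonnegative, because either it is a leaf move or the step respects them. By fact 1 we have $z\in Z_q\subseteq\Psi_q$, and again $z\in I_q$.

So $I$ is closed and contained in $\Phi$. This completes the proof of Theorem~\ref{th:inv}, and with it that of Theorem~\ref{th:net}. \qed

\end{document}
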